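\documentclass[11pt,abstracton]{scrartcl}
\usepackage{amsmath,amsthm,amsfonts,amssymb,bm}
\usepackage[numbers,square]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage{enumerate}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\MTP}{\ensuremath{\mathrm{MTP}_2}}
\def\ci{\perp\!\!\!\perp}

\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\title{Totally positive extremes old and new}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{Faces, densities and graphs in the tail of an \MTP\ distribution}
\maketitle

\begin{abstract}
Engelke and Hitz defined extremal graphical models for exponent measures with a density, and Strokorb's theorem on extremal independence extends them to disconnected graphs. This note determines all tail limits of totally positive (\MTP) distributions and finds exactly this structure. The variables split into extremally independent classes, the members of a class are always extreme together, and after removing duplicates each class has a density, which is log-concave on the logarithmic scale. Within a class, the convergence then holds in total variation, and classical conditional independence turns into extremal conditional independence. Graphs are also inherited by the joint tail limit and the gauge function used under asymptotic independence. No densities and no convergence of conditional laws are assumed. The proofs rest on two general facts about \MTP\ copulas: weak convergence preserves conditional independence, and weak convergence to a limit with a density is convergence in total variation.
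\end{abstract}
\vspace*{5mm}

Let $\bm X$ be a random vector indexed by $V=\{1,\dots,d\}$ with standard Pareto margins. It is \emph{regularly varying} if $t\,\PP(\bm X/t\in\cdot\,)$ converges, on continuity sets bounded away from the origin, to an exponent measure $\Lambda$ on $\mathcal E=[0,\infty)^d\setminus\{\bm 0\}$. Exponent measures satisfy $\Lambda(tS)=t^{-1}\Lambda(S)$ and $\Lambda(x_k>1)=1$. We write $\Lambda_I$ for their margins and $\bm Y^k$ for a random vector whose law is $\Lambda$ restricted to $\{x_k>1\}$. For disjoint $A,B,C\subset V$, the \emph{new} conditional independence $\bm Y_A\perp_e\bm Y_C\mid\bm Y_B$ of \cite{eh,eis} means that
\begin{align*}
 \bm Y^k_A\ci\bm Y^k_C\mid\bm Y^k_B\qquad\text{for all }k\in A\cup B\cup C.
\end{align*}
We call $\Lambda$ \emph{Markov} to an undirected graph on $V$ if this holds whenever $B$ separates $A$ from $C$. The same term is used for $\bm X$ and the \emph{old} relation $\bm X_A\ci\bm X_C\mid\bm X_B$.

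Engelke and Hitz \cite{eh} assumed that $\Lambda$ has a Lebesgue density. Strokorb \cite{st} admitted mass on every face $\mathcal E^I=\{\bm x:\bm x_I>\bm 0,\ \bm x_{V\setminus I}=\bm 0\}$ and proved that, for $B=\emptyset$, the new relation holds precisely if no face meeting both $A$ and $C$ carries mass. Models that charge overlapping faces have been developed since \cite{eis,mes}.

This leaves open which of these structures the data will produce, and whether the graph of $\bm X$ says anything about the graph of $\Lambda$. Every exponent measure is a limit, and weak limits do not preserve conditional independence. The known results therefore postulate more than regular variation, namely convergence of densities \cite{hitzevans,eh}, of transition kernels on trees and block graphs \cite{segers,asenova}, or of structural equations \cite{egr}. We replace such hypotheses by one qualitative property of the copula. A law $P$ on $\RR^d$ is \MTP\ if
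\begin{align}\label{eq:mtp}
 P(R)\,P(R')\le P(R\vee R')\,P(R\wedge R')
\end{align}
for all \emph{boxes} (products of intervals) $R,R'$, where $R\vee R'=\{\bm x\vee\bm x':\bm x\in R,\bm x'\in R'\}$ and $R\wedge R'$ is defined likewise. It suffices to have a density $p$ with supermodular logarithm, that is, $p(\bm x)p(\bm x')\le p(\bm x\vee\bm x')p(\bm x\wedge\bm x')$ \cite{kr}. This covers all Markov random fields with attractive pair interactions, but no density is required in \eqref{eq:mtp}.

Put $\chi_{ij}=\Lambda(x_i>1,x_j>1)$. We call $i$ and $j$ \emph{duplicates} if $\chi_{ij}=1$, that is, if $x_i=x_j$ holds $\Lambda$-almost everywhere.

\paragraph{Theorem 1.} {\itshape For an exponent measure $\Lambda$, each of the following statements implies the others.
\begin{enumerate}[(i)]
\itemsep0mm
\item $\Lambda$ is the exponent measure of a regularly varying \MTP\ vector.
\item Every $\bm Y^k$ is \MTP.
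\item There is a partition of $V$ into classes such that $\Lambda$ is concentrated on the faces $\mathcal E^K$ of the classes $K$. If $K^\circ\subset K$ keeps one index from each group of duplicates, then $\Lambda_{K^\circ}$ has a Lebesgue density $\lambda$ for which $\bm y\mapsto\log\lambda(e^{\bm y})\in[-\infty,\infty)$ is concave and supermodular.
\end{enumerate}}

Two indices lie in the same class exactly if $\chi_{ij}>0$. Thus two variables are either never or always extreme together, and the only way to charge a lower face is to disconnect the graph as in \cite{st}. No \MTP\ law is attracted to a model with overlapping faces, such as the extremal $t$ model. None is attracted to a max-linear model unless all $\chi_{ij}$ are $0$ or $1$.

The next result describes what the limit inherits. In a \emph{block graph} any two non-adjacent nodes can be separated by at most one node. Forests are an example.

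\paragraph{Theorem 2.} {\itshape Let $\bm X$ be \MTP\ and regularly varying.
\begin{enumerate}[(a)]
\itemsep0mm
\item For each class $K$, we have $t\,\PP(\bm X_{K^\circ}/t\in\cdot\,)\to\Lambda_{K^\circ}$ in total variation on sets bounded away from the origin. If there are no duplicates, the componentwise maximum of $n$ independent copies of $\bm X/n$ converges in total variation to its max-stable limit.
\item If $B$ is contained in a class, then $\bm X_A\ci\bm X_C\mid\bm X_B$ implies $\bm Y_A\perp_e\bm Y_C\mid\bm Y_B$.
\item If $\bm X$ is Markov to a graph $G$, then so is $\Lambda$, provided that all $\chi_{ij}$ are positive or that $G$ is a block graph. For every $G$ that is not a block graph, some regularly varying \MTP\ vector is Markov to $G$ while its exponent measure is not.
\end{enumerate}}

When there are several classes, $\Lambda$ does not see their joint extremes. These are described by the joint tail limit of \cite{lt} or by a gauge function \cite{pw}. Both retain every graph.

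\paragraph{Theorem 3.} {\itshape Let $\bm X$ be \MTP.
\begin{enumerate}[(a)]
\itemsep0mm
\item Suppose that $(\bm X/t\mid\bm X>t\bm 1)$ converges in distribution to a random vector $\bm Z$. Then $\log\bm Z$ has a log-concave law, and $\bm Z$ is Markov to every graph to which $\bm X$ is Markov. If no two components of $\bm Z$ are proportional, the convergence holds in total variation.
\item Suppose that $g:[0,\infty)^d\to[0,\infty)$ is continuous and that $-s^{-1}\log\PP(\log\bm X\in sR)\to\inf_Rg$ as $s\to\infty$, for all boxes $R\subset[0,\infty)^d$ with non-empty interior. Then $g$ is convex. If $g_I$ denotes its minimum over the coordinates outside $I$, then $\bm X_A\ci\bm X_C\mid\bm X_B$ implies
\begin{align*}
 g_{A\cup B\cup C}+g_B=g_{A\cup B}+g_{B\cup C}.
\end{align*}
\end{enumerate}}

The closest earlier work is that of R\"ottger, Engelke and Zwiernik \cite{rez}. For limits without mass on lower faces, they introduced property (ii), derived it from (i), characterized it in terms of extremal functions and showed that it amounts to log-concavity for $d=2$. The new parts of Theorem 1 are the restriction on the faces and the existence of densities in all dimensions. That a supermodular \emph{function} which is affine along the diagonal is concave is familiar from \cite{murota}, and its analogue for homogeneous functions goes back to Choquet \cite{koenig}. Convergence of maxima in total variation is known under conditions on the derivatives of the copula \cite{fpr}. The identity in Theorem 3(b) is the notion of conditional independence studied in \cite{pw}.

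\bigskip

We use the following standard properties of an \MTP\ vector $\bm W$, see \cite{kr,cms}. Inequalities between vectors, including strict ones, hold in every component, and ``increasing'' is meant in the weak sense.
\begin{enumerate}
\itemsep0mm
\item[(P1)] \MTP\ is preserved by taking subvectors, conditioning on a box, transforming components by increasing maps, repeating a component, joining independent vectors and taking weak limits.
\item[(P2)] Increasing functions of $\bm W$ are non-negatively correlated. This remains true if the law is reweighted by a product of positive continuous univariate functions.
\item[(P3)] Let $f:\RR^d\to[0,1]$ be increasing and continuous, or the indicator of an upper orthant. Then $\EE[f(\bm W)\mid\bm W_B]=f_B(\bm W_B)$ for an increasing Borel function $f_B:\RR^B\to[0,1]$.
\end{enumerate}
None of them needs a density. Property (P1) follows from \eqref{eq:mtp}, with slightly enlarged boxes in the case of weak limits. For the cell probabilities of a finite grid, (P2) and (P3) are the FKG and Holley inequalities, and one passes to the limit along refining grids. In (P3), extend the conditional expectation to null cells by taking the supremum over lower cells, and take the upper limit of the resulting martingale.

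The first two lemmas do not concern extremes. In general, conditional independence is preserved by convergence in total variation \cite{lauritzen}, but not by weak convergence. For monotone bivariate laws, weak convergence is known to carry over to conditional distributions \cite{siburg,dm}. With several conditioning variables, the difficulty is that a singular limit might charge the jumps of an increasing function.

\paragraph{Lemma 1.} \textit{Let \MTP\ vectors $\bm W^n$ with $\bm W^n_A\ci\bm W^n_C\mid\bm W^n_B$ converge in distribution to $\bm W$. If $W_b$ has no atoms for each $b\in B$, then $\bm W_A\ci\bm W_C\mid\bm W_B$.}

\begin{proof}[Proof of Lemma 1]
We may assume $B\ne\emptyset$. Let $P$ be the law of $\bm W_B$, which is \MTP. We claim that a Borel set $\Gamma\subset\RR^B$ containing no two points $\bm x<\bm x'$ is $P$-null. Otherwise, martingale convergence gives a dyadic cube $Q$ with $P(\Gamma\mid Q)>1-2^{-|B|}$. The law $P(\,\cdot\mid Q)$ is \MTP\ and has atomless margins. Let $\bm m$ be a vector of its marginal medians. By (P2), each of the orthants $\{\bm x<\bm m\}$ and $\{\bm x>\bm m\}$ has conditional probability at least $2^{-|B|}$. So $\Gamma$ meets both, a contradiction.

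Let $f$ and $g$ be continuous increasing $[0,1]$-valued functions on $\RR^A$ and $\RR^C$. Let $f_n,g_n$ be increasing versions of the conditional expectations of $f(\bm W^n_A)$ and $g(\bm W^n_C)$ given $\bm W^n_B$. Pass to a subsequence along which they converge at all rational points $\bm q$, and put
\begin{align*}
 f^-(\bm x)=\sup_{\bm q<\bm x}\lim_nf_n(\bm q),\qquad f^+(\bm x)=\inf_{\bm q>\bm x}\lim_nf_n(\bm q).
\end{align*}
These functions are semicontinuous, and $f^-(\bm x)\le f^+(\bm x)\le f^-(\bm x')$ for $\bm x<\bm x'$. The claim therefore applies to $\{f^-<r<f^+\}$ for every rational $r$, and so $f^-=f^+$ holds $P$-almost everywhere. At a point $\bm x$ of equality, monotonicity gives $f_n(\bm x_n)\to f^-(\bm x)$ whenever $\bm x_n\to\bm x$. The same holds for $g_n$. For bounded continuous $h$, the extended continuous mapping theorem now yields
\begin{align*}
 \EE[f(\bm W_A)g(\bm W_C)h(\bm W_B)]=\lim_n\EE[(f_ng_nh)(\bm W^n_B)]=\EE[(f^-g^-h)(\bm W_B)].
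\end{align*}
The same computation without $g$, or without $f$, identifies $f^-(\bm W_B)$ and $g^-(\bm W_B)$ as the conditional expectations of $f(\bm W_A)$ and $g(\bm W_C)$. Hence the conditional expectation of their product factorizes. A monotone class argument extends this to all bounded measurable $f$ and $g$.
\end{proof}

The second lemma is a local limit theorem. A similar statement is known for log-concave laws \cite{cs}. Its hypothesis on the margins holds automatically for copulas.

\paragraph{Lemma 2.} \textit{Let \MTP\ laws $P_n$ on $\RR^d$ converge weakly to a law $P$ with a Lebesgue density $p$. If the univariate margins converge in total variation, then so does $P_n$.}

\begin{proof}[Proof of Lemma 2]
Fix $0<\delta<1/4$. Distances are in total variation, and the constants in $O(\delta)$ depend only on $d$. Divide $\RR^d$ into half-open cubes of side $h$. Call such a cube $Q$ \emph{good} if $\int_{3Q}|p-c|\le\delta ch^d$ for some $c>0$, where $3Q$ is the union of $Q$ and its $3^d-1$ neighbours. By Lebesgue's differentiation theorem, we can fix $h$ so that finitely many good cubes carry $P$-mass at least $1-\delta$. As $P_n(Q)\to P(Q)$ for every cube, it suffices to show that for good $Q$ the law $P_n(\,\cdot\mid Q)$ is eventually within $O(\delta)$ of $P(\,\cdot\mid Q)$. The latter is within $O(\delta)$ of the uniform law on $Q$.

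Let $Q=I_1\times\dots\times I_d$ be good. Take $n$ so large that every cube in $3Q$ has $P_n$-mass between $(1-2\delta)ch^d$ and $(1+2\delta)ch^d$. We first show that $P_n(\,\cdot\mid Q)$ is almost a product law. Fix $2\le j\le d$, and for a box $S\subset\RR^{j-1}$ and an interval $T$ write
\begin{align*}
 m(S,T)=P_n(S\times T\times I_{j+1}\times\dots\times I_d).
\end{align*}
If all points of $S$ lie below all points of $S'$, and the same holds for $T$ and $T'$, then \eqref{eq:mtp} reads
\begin{align}\label{eq:tp}
 m(S,T')\,m(S',T)\le m(S,T)\,m(S',T').
\end{align}
Put $S^\pm=(I_1\times\dots\times I_{j-1})\pm h\bm 1$ and $T^\pm=I_j\pm h$. For $S\subset I_1\times\dots\times I_{j-1}$ and $T\subset I_j$, three instances of \eqref{eq:tp} are
\begin{align*}
 m(S^-,T)\,m(S,T^-)&\le m(S^-,T^-)\,m(S,T),\\
 m(S^-,T^+)\,m(S,T)&\le m(S^-,T)\,m(S,T^+),\\
 m(S,T^+)\,m(S^+,T^-)&\le m(S,T^-)\,m(S^+,T^+).
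\end{align*}
Together they give $\pi(S\times T)\le m(S,T)\le\theta\,\pi(S\times T)$, where
\begin{align*}
 \pi(S\times T)=\frac{m(S,T^-)\,m(S^-,T)}{m(S^-,T^-)},\qquad
 \theta=\frac{m(S^-,T^-)\,m(S^+,T^+)}{m(S^-,T^+)\,m(S^+,T^-)}=1+O(\delta).
\end{align*}
Here $\pi$ is a product measure, and the bounds extend from boxes to Borel sets. So under $P_n(\,\cdot\mid Q)$ the law of the first $j$ coordinates is within $O(\delta)$ of a product law on $\RR^{j-1}\times\RR$, and hence within $O(\delta)$ of the product of its own two margins. By induction on $j$, the law $P_n(\,\cdot\mid Q)$ is within $O(\delta)$ of the product of its univariate margins.

It remains to see that these margins converge in total variation to those of $P(\,\cdot\mid Q)$. With respect to the $j$th margin of $P_n$, the $j$th margin of $P_n(\,\cdot\cap Q)$ has on $I_j$ the density
\begin{align*}
 \varphi_n(x)=P_n(x_i\in I_i\text{ for all }i\ne j\mid x_j=x).
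\end{align*}
By inclusion--exclusion and (P3), $\varphi_n$ is a signed sum of $2^{d-1}$ increasing $[0,1]$-valued functions. By Helly's theorem, every subsequence has a further one along which $\varphi_n$ converges pointwise and boundedly. Since the $j$th margin of $P_n$ converges in total variation, so does that of $P_n(\,\cdot\cap Q)$ along this subsequence. Weak convergence identifies the limit.
\end{proof}

We now combine \MTP\ with homogeneity. To treat $\bm Y^k$ and the joint tail limit at once, we consider exceedances in an arbitrary non-empty set $J\subset V$ of components.

\paragraph{Lemma 3.} {\itshape Let $\bm Z$ be an \MTP\ vector in $[0,\infty)^d$ and $\rho=\min_{j\in J}Z_j$. Suppose that, for some $\kappa>0$,
\begin{align}\label{eq:hom}
 \PP(\rho>s)=s^{-\kappa}\quad\text{and}\quad(\bm Z\mid\rho>s)\overset{d}{=}s\bm Z\qquad\text{for all }s\ge1.
\end{align}
Then there is a set $K\supset J$ such that $\bm Z\in\mathcal E^K$ almost surely, and $\log\bm Z_K$ has a log-concave law. If $K^\circ\subset K$ keeps one index from each group of proportional components, then $\log\bm Z_{K^\circ}$ has a Lebesgue density whose logarithm is concave and supermodular.}

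\begin{proof}[Proof of Lemma 3]
Suppose that $\PP(Z_i=0)>0$. By (P3), $\psi(x)=\PP(\rho>2\mid Z_i=x)$ can be chosen increasing. By \eqref{eq:hom}, the events $\{Z_i=0\}$ and $\{\rho>2\}$ are independent, so that $\psi(0)=\PP(\rho>2)=\EE\psi(Z_i)$. The minimum of $\psi$ thus equals its mean, and $Z_i$ itself is independent of $\{\rho>2\}$. As in \cite{st}, independence and homogeneity leave only one possibility: \eqref{eq:hom} gives $Z_i\overset{d}{=}2Z_i$, whence $Z_i=0$ almost surely. This proves the existence of $K$.

Let $\bm U=\log\bm Z_K$ and $O_s=\{\bm u\in\RR^K:\bm u_J>-s\bm 1\}$. By \eqref{eq:hom}, the measures $e^{\kappa s}\PP(\bm U-s\bm 1\in\cdot\,)$, $s\ge0$, are the restrictions to $O_s$ of one measure $\mu$ on $\RR^K$. It satisfies $\mu(O_s)=e^{\kappa s}$ and $\mu(\,\cdot+s\bm 1)=e^{-\kappa s}\mu$ for all real $s$. Let $\phi_\sigma$ be the centred normal density with covariance matrix $\sigma^2\mathrm{Id}$ and
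\begin{align*}
 q_\sigma(\bm y)=\int\phi_\sigma(\bm y-\bm u)\,\mu(d\bm u).
\end{align*}
Since the mass of balls under $\mu$ grows at most exponentially, $q_\sigma$ is finite, positive and smooth. Let $H$ be the Hessian of $\log q_\sigma$ at $\bm y$. For $i\ne j$, the entry $H_{ij}$ is $\sigma^{-4}$ times the covariance of $u_i$ and $u_j$ under the law proportional to $\phi_\sigma(\bm y-\bm u)\mu(d\bm u)$. It is non-negative by (P2), applied on $O_s$ with $s\to\infty$. Further, $q_\sigma(\bm y+s\bm 1)=e^{-\kappa s}q_\sigma(\bm y)$ gives $H\bm 1=\bm 0$. Therefore
\begin{align}\label{eq:hess}
 \bm v^\top H\bm v=-\sum_{i<j}H_{ij}(v_i-v_j)^2\le0,
\end{align}
and $q_\sigma$ is log-concave. The convex set $O_0$ has a $\mu$-null boundary. By dominated convergence, the restriction of $q_\sigma(\bm y)\,d\bm y$ to $O_0$ converges weakly to the law of $\bm U$ as $\sigma\to0$. We now use two theorems of Borell \cite{borell74,borell75}: weak limits of log-concave laws are log-concave, and a log-concave law has a log-concave density on the affine hull of its support.

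It remains to identify this hull. The support $\Sigma$ of $\bm U$ is convex, and it is closed under $\vee$ and $\wedge$ by \eqref{eq:mtp}. Let $L$ be the linear space parallel to its affine hull. It contains $\bm 1$ by \eqref{eq:hom}. If $\bm u$ is in the relative interior of $\Sigma$ and $\bm v,\bm w\in L$ are small, then $\bm u+(\bm v\vee\bm w)=(\bm u+\bm v)\vee(\bm u+\bm w)\in\Sigma$. So $L$ is closed under $\vee$. With any $\bm v$, it therefore contains every continuous piecewise linear function of $\bm v$, applied componentwise. For generic $\bm v\in L$, we have $v_i=v_j$ only if this equation holds on all of $L$, that is, only if $Z_i$ and $Z_j$ are proportional. Hence $L$ consists of all vectors that are constant on the groups of proportional components, and $\bm U_{K^\circ}$ has a log-concave Lebesgue density $p$.

The function $p$ is continuous on the interior $\Omega$ of its support, and we set it to zero elsewhere. For a cube $Q$ centred at $\bm 0$, we have $(\bm u+Q)\vee(\bm u'+Q)=(\bm u\vee\bm u')+Q$, and likewise for $\wedge$. So $\Omega$ is closed under $\vee$ and $\wedge$, and shrinking $Q$ in \eqref{eq:mtp} shows that $\log p$ is supermodular.
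\end{proof}

\paragraph{Lemma 4.} \textit{Let $\bm X$ be \MTP\ and let $\bm Z^t=(\bm X/t\mid\bm X_J>t\bm 1)$ converge in distribution to $\bm Z$ in $[0,\infty)^d$. Then Lemma 3 applies to $\bm Z$, and $\bm Z^t_{K^\circ}\to\bm Z_{K^\circ}$ in total variation. If $J\subset A\cup B\cup C$ and $B\subset K$, then $\bm X_A\ci\bm X_C\mid\bm X_B$ implies $\bm Z_A\ci\bm Z_C\mid\bm Z_B$.}

\begin{proof}[Proof of Lemma 4]
The vectors $\bm Z^t$ and $\bm Z$ are \MTP\ by (P1). Let $\tau(t)=\PP(\bm X_J>t\bm 1)$, which is positive by (P2). For $s,t\ge1$, two more applications of (P2) give
\begin{align*}
 \frac{\tau(st)}{\tau(t)}\ge\prod_{j\in J}\PP(X_j>st\mid\bm X_J>t\bm 1)\ge\prod_{j\in J}\PP(X_j>st\mid X_j>t)=s^{-|J|}.
\end{align*}
The left side tends to $\PP(\rho>s)$ for all but countably many $s$, and this limit is thus positive. So $\tau$ is regularly varying and $\PP(\rho>s)=s^{-\kappa}$, where $\kappa>0$ because $\rho$ is finite. The rest of \eqref{eq:hom} is the limit of the identity $(\bm Z^t\mid\bm Z^t_J>s\bm 1)\overset{d}{=}s\bm Z^{st}$.

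By (P3), $Z^t_i$ has a density $\psi_t(x)x^{-2}$ on $(0,\infty)$ with $\psi_t$ increasing, and $\psi_t(x)/x\le\PP(Z^t_i>x)\le1$. By Helly's theorem, every sequence $t\to\infty$ has a subsequence along which these densities converge pointwise and locally boundedly. The limit is a density of $Z_i$ on $(0,\infty)$, and it has total mass one if $i\in K$. Scheff\'e's lemma shows that $Z^t_i\to Z_i$ in total variation for $i\in K$. Hence Lemma 2 applies to $\bm Z^t_{K^\circ}$.

Finally, conditioning on a product event in $\bm X_A$, $\bm X_B$ and $\bm X_C$ preserves $\bm X_A\ci\bm X_C\mid\bm X_B$. Since $Z_b$ has no atoms for $b\in K$, the last assertion follows from Lemma 1.
\end{proof}

\begin{remark}
Lemma 1 does not depend on the normalization. Suppose that $\bm X$ is \MTP\ and that, given $X_k>t$, increasing transformations of its components (depending on $t$) converge jointly to a limit with continuous margins, as in the conditional extreme value model \cite{hr}. Then the limit is Markov to every graph to which $\bm X$ is Markov. See \cite{papa} for earlier results on conditional independence in such limits.
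\end{remark}

\begin{proof}[Proof of Theorem 1]
The implication ``(i) $\Rightarrow$ (ii)'' follows from (P1), since $(\bm X/t\mid X_k>t)$ converges in distribution to $\bm Y^k$.

For ``(ii) $\Rightarrow$ (iii)'', apply Lemma 3 to $\bm Y^k$ with $J=\{k\}$ and $\kappa=1$, and call the resulting set $K(k)$. By homogeneity, $\Lambda$-almost every $\bm x$ with $x_k>0$ lies in $\mathcal E^{K(k)}$. If $i\in K(k)$, then $\{x_i>0,x_k>0\}$ has positive mass, which forces $K(i)=K(k)$. So these sets form the required partition. If $Y^k_i=cY^k_j$ for $i,j\in K(k)$, then $x_i=cx_j$ almost everywhere, and $c=1$ because the margins agree. Proportional components are therefore duplicates. Now take $k\in K^\circ$. The density $p$ of $\log\bm Y^k_{K^\circ}$ constructed in Lemma 3 satisfies $p(\bm y+s\bm 1)=e^{-s}p(\bm y)$ for $y_k>0$ and $s\ge0$. Thus $e^sp(\bm y+s\bm 1)$ does not depend on $s$ for large $s$, and its value is the density of $\Lambda_{K^\circ}$ on the logarithmic scale. Its logarithm is concave and supermodular, and differs from $\log\lambda(e^{\bm y})$ by a linear function.

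For ``(iii) $\Rightarrow$ (i)'', choose $k\in K^\circ$ in each class $K$. The vector $\bm Y^k_K$ is \MTP, and
\begin{align*}
 t\,\PP(\bm Y^k_K/t\in S)=\Lambda_K(S\cap\{x_k>1/t\})\to\Lambda_K(S).
\end{align*}
Joining independent copies of these vectors, one for each class, gives an \MTP\ vector with limit measure $\Lambda$. Its margins are continuous with tails equivalent to $1/t$, so standardizing them does not change the limit.
\end{proof}

\begin{proof}[Proof of Theorem 2]
(a) Lemma 4 with $J=\{k\}$ and threshold $\varepsilon t$ gives convergence in total variation on $\{x_k>\varepsilon\}$ for each $k\in K^\circ$ and $\varepsilon>0$. This is the first assertion. For the second, let $T(\bm x)$ arise from $\bm x$ by setting $\bm x_K$ to zero for every class $K$ with $\bm x_K\le\varepsilon\bm 1$. Components of two different classes exceed $\varepsilon n$ together with probability $o(1/n)$. So the finite measures $n\,\PP(T(\bm X/n)\in\cdot\,)$ on $\mathcal E$ converge in total variation to $\Lambda$ restricted to $\{\max_ix_i>\varepsilon\}$. The non-zero points among $n$ independent copies of $T(\bm X/n)$ thus converge in total variation to a Poisson process with this intensity, and their maximum converges likewise. The truncation changes the maximum only if one of its components is at most $\varepsilon$. This has probability at most $de^{-1/\varepsilon}$, both before and in the limit. Let $\varepsilon\to0$.

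(b) We first show that a class $K$ disjoint from $B$ cannot contain both some $a\in A$ and some $c\in C$. This is clear for $B=\emptyset$. Otherwise let $f_t$ be an increasing version of $\PP(X_c>t\mid\bm X_B=\cdot\,)$. Since $B$ lies in one class, $t\,\PP(\bm X_B>t\bm 1)$ has a positive limit. Since $c$ lies in another class,
\begin{align*}
 f_t(t\bm 1)\le\PP(X_c>t\mid\bm X_B>t\bm 1)\to0.
\end{align*}
Using conditional independence on the event $\{\bm X_B\le t\bm 1\}$, we obtain
\begin{align*}
 t\,\PP(X_a>t,X_c>t)\le f_t(t\bm 1)+\sum_{b\in B}t\,\PP(X_a>t,X_b>t)\to0,
\end{align*}
which contradicts $\chi_{ac}>0$. Now let $k\in A\cup B\cup C$ have class $K$. If $B\subset K$, Lemma 4 gives $\bm Y^k_A\ci\bm Y^k_C\mid\bm Y^k_B$. If not, then $K$ is disjoint from $B$, so that $\bm Y^k_A$ or $\bm Y^k_C$ vanishes and the relation is trivial.

(c) If all $\chi_{ij}$ are positive, there is only one class and (b) applies. Let $G$ be a block graph in which $B$ separates $A$ from $C$, let $K$ be a class, and take $a\in A\cap K$ and $c\in C\cap K$. Since $X_a$ and $X_c$ are dependent, $a$ and $c$ are connected, and a shortest path between them passes through some $b\in B$. The two neighbours of $b$ on this path are non-adjacent, and the only single node that can separate them is $b$. Hence $b$ separates $a$ from $c$, and the first step of (b) shows that $b\in K$. Thus $B\cap K$ separates $A\cap K$ from $C\cap K$, and (b) gives $\bm Y_{A\cap K}\perp_e\bm Y_{C\cap K}\mid\bm Y_{B\cap K}$. As each $\bm Y^k$ vanishes outside the class of $k$, we obtain $\bm Y_A\perp_e\bm Y_C\mid\bm Y_B$.

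If $G$ is not a block graph, Menger's theorem gives non-adjacent nodes $a,c$ joined by two paths with disjoint interiors $B_1,B_2$. Let $M,E,F_a,F_c$ be independent exponential variables with rates $3/2$, $1$, $1/4$, $1/4$. Let $(U_1,U_2)$ be $(M,M+E)$ in uniformly random order, and put $U_a=M-F_a$ and $U_c=M-F_c$. The joint density of these four variables is proportional to
\begin{align*}
 \exp\{(u_a+u_c)/4-u_1-u_2\}\quad\text{on}\quad\{\max(0,u_a,u_c)\le\min(u_1,u_2)\}.
\end{align*}
It is \MTP\ and factorizes over the edges of the cycle $a,1,c,2$. Place $e^{3U_a/2}$ at $a$, $e^{3U_c/2}$ at $c$, the value $e^{U_i}$ at every node of $B_i$, and independent Pareto variables elsewhere. This vector is \MTP. It is Markov to $G$, because a path in the four-cycle that avoids all variables placed in a set $B$ lifts to a path in $G$ that avoids $B$.

The values at $a$ and $c$ are the standard Pareto variable $e^{3M/2}$ times independent factors in $(0,1)$. So this pair is regularly varying with all limit mass in the open quadrant. Further, $\PP(e^{U_i}>t)\sim3/(2t)$ and $\PP(e^{U_1}>t,e^{U_2}>t)=t^{-3/2}$, while the lack of memory of $M$ gives
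\begin{align*}
 \PP(e^{3M/2}>t,\ e^{U_i}>t)\le t^{-1}\,\PP\big(M+E>\tfrac13\log t\big)=o(1/t).
\end{align*}
After standardizing the margins, the vector is therefore regularly varying, and $\{a,c\}$ is a class. If $\Lambda$ were Markov to $G$, we would have $Y_a\perp_eY_c\mid\bm Y_{V\setminus\{a,c\}}$. The conditioning components of $\bm Y^a$ and $\bm Y^c$ vanish, so this means $Y_a\perp_eY_c$. By the theorem of \cite{st}, this contradicts $\chi_{ac}>0$.
\end{proof}

\begin{proof}[Proof of Theorem 3]
(a) This is Lemma 4 with $J=K=V$. Note that in any graph separation the sets $A$ and $C$ can be enlarged until $A\cup B\cup C=V$.

(b) Scaling the boxes shows that $g$ is homogeneous of order one, and shrinking the boxes in \eqref{eq:mtp} shows that $-g$ is supermodular. With independent standard normal variables $N_i$, the function $g_\sigma(\bm x)=\EE g(x_1e^{\sigma N_1},\dots,x_de^{\sigma N_d})$ has the same two properties and is smooth on $(0,\infty)^d$. The matrix $H_{ij}=-x_ix_j\,\partial_i\partial_jg_\sigma(\bm x)$ has non-negative off-diagonal entries and, by Euler's relation, zero row sums. By the identity in \eqref{eq:hess}, $g_\sigma$ is convex. So is its limit $g$ as $\sigma\to0$.

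The exponential margins of $\log\bm X$ give $g(\bm x)\ge\max_ix_i$. Hence each $g_I$ is continuous, and it satisfies the hypothesis for $\bm X_I$. We may thus assume that $A\cup B\cup C=V$, and that the three sets are non-empty, since the identity is immediate otherwise. Fix $\bm a<\bm a'$ in $(0,\infty)^A$, as well as $\bm b\in(0,\infty)^B$ and $\bm c\in(0,\infty)^C$. Let $Q_{\bm a},Q_{\bm a'},Q_{\bm b},Q_{\bm c}$ be the cubes of small side $h$ around them, and put $Q^\pm=Q_{\bm b}\pm h\bm 1$. With $m(S,T)=\PP(\log\bm X_B\in sS,\ \log\bm X_A\in sT)$, inequality \eqref{eq:tp} holds as before. For large $s$ it gives
\begin{align*}
 r^-m(S,Q_{\bm a})\le m(S,Q_{\bm a'})\le r^+m(S,Q_{\bm a}),\qquad\text{where}\quad r^\pm=\frac{m(Q^\pm,Q_{\bm a'})}{m(Q^\pm,Q_{\bm a})},
\end{align*}
for all boxes $S\subset Q_{\bm b}$, and hence for all Borel sets $S\subset Q_{\bm b}$. Integrate the conditional probability of $\{\log\bm X_C\in sQ_{\bm c}\}$ given $\bm X_B$ against these measures. By conditional independence,
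\begin{align*}
 r^-\le\frac{\PP\big(\log\bm X\in s(Q_{\bm a'}\times Q_{\bm b}\times Q_{\bm c})\big)}{\PP\big(\log\bm X\in s(Q_{\bm a}\times Q_{\bm b}\times Q_{\bm c})\big)}\le r^+.
\end{align*}
Apply $-s^{-1}\log$, let $s\to\infty$ and then $h\to0$. Both bounds have the same limit, and we find
\begin{align*}
 g(\bm a',\bm b,\bm c)-g(\bm a,\bm b,\bm c)=g_{A\cup B}(\bm a',\bm b)-g_{A\cup B}(\bm a,\bm b).
\end{align*}
Any two points of $(0,\infty)^A$ have a common strict upper bound. So $w=g-g_{A\cup B}$ does not depend on $\bm a$, and by continuity this extends to the boundary. Minimizing $g=g_{A\cup B}+w$ over $\bm a$ gives $w=g_{B\cup C}-g_B$.
\end{proof}

\end{document}
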